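# Exact Sampling in Finite Time with Generalized Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Wasserstein gradient (GWG) flow of the KL divergence replaces the quadratic transport cost of particle-based variational inference by $\frac1p\|\cdot\|_p^p$. Its known guarantees give at best exponential convergence. We ask whether the flow can actually reach its target, and show that it can when $p>2$. If the target satisfies Gaussian isoperimetry, the flow equals the target after a finite time from every warm start. Our bound on this time is dimension-free, needs no convexity, and has the optimal constant. We also give an integral criterion for this behavior, which is necessary and sufficient on the line. Finally, we prove that the minimizing movement scheme with a fixed step size converges with order $p-1$, so that accuracy $\epsilon$ costs $O(\log\log(1/\epsilon))$ steps.

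## 1 Introduction

Sampling from a distribution $\pi$ can be viewed as minimizing $D_{\rm KL}(\cdot\|\pi)$ over probability measures. Under the quadratic Wasserstein metric, steepest descent gives the law of Langevin diffusion, and its implicit discretization is the minimizing movement scheme (MMS) [2]. Under a log-Sobolev inequality, the flow converges exponentially and the scheme converges linearly; see [8] for a recent analysis of the scheme.

Cheng, Zhang, Yu and Zhang [1] built a particle method on the cost $\frac1p\|\cdot\|_p^p$ and tuned $p$ to speed up the descent. They bound the score divergence in general, and obtain exponential decay of the KL divergence under a modified log-Sobolev inequality. The underlying equation was studied earlier in [3], with exponential entropy decay for suitably convex potentials in [4, 5]. More recently, Fisher information estimates along the MMS were proved without a potential in [6] and for convex potentials in [7]. In these works the target is only approached in the limit.

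There are reasons to expect more when $p>2$. In finite dimensions, such costs give flows that stop in finite time [10] and proximal methods that converge superlinearly [11]. Singular diffusions on bounded domains also become extinct [9]. Hauer and Mazón [12] obtain finite-time arrival in metric spaces from a Łojasiewicz inequality. However, the inequality needed here fails for every target with full support (Remark 1). The difficulty lies in the tails, which may take arbitrarily long to equilibrate while contributing almost nothing to the KL divergence.

In this work, we measure the error by comparing $(\mu,\pi)$ with a pair of shifted Gaussians. Under Gaussian isoperimetry, we show that this error decays at least as fast as the shift itself does under the flow. This gives a sharp hitting time (Theorem 3). Under the hypothesis of [1], exponential decay improves to exact arrival (Theorem 5). We then determine which exponents and tails allow exact arrival (Theorem 6), and prove superlinear convergence of the MMS (Theorem 7). To our knowledge, these results are new. For strongly convex potentials and Lipschitz $\log(\mu_0/\pi)$, gradient estimates like those of [7] suggest another route to finite-time bounds. We need neither hypothesis.

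Several of our tools are borrowed. The level-set argument for the flow adapts the concentration comparison of Talenti and Bandle [13, 14], whose Gaussian form appears in [15]. Our error measure is the Gaussian differential privacy parameter [16], which was tracked along Langevin iterations under convexity in [17]. Theorem 5 uses Gross's moving exponent [18], applied to this equation without a potential in [19]. The integral in Theorem 6 is of the type used by Maz'ya for Neumann problems [20].

## 2 Background

**Notations.** The target $\pi$ is a continuous positive probability density on $\mathbb R^d$. All measures $\mu$ have densities, and $u=\mu/\pi$. Lebesgue spaces are taken with respect to $\pi$, and bounds on functions hold almost everywhere. We set $q=p/(p-1)$ and $j(\xi)=(\operatorname{sgn}(\xi_i)|\xi_i|^{q-1})_{i\le d}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The space $\mathcal X$ consists of bounded functions with weak gradient in $L^q$. We call $u$ *warm* if $0<\inf u\le\sup u<\infty$, and *regular* if also $u\in\mathcal X$.

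### 2.1 Generalized Wasserstein Gradient Flow

The GWG flow moves particles by $\dot x_t=j(\nabla\log(\pi/\mu_t))(x_t)$. Put $W(u)=u^{p-1}/(p-1)$, so that $j(\nabla W(u))=u\,j(\nabla\log u)=u^{2-q}j(\nabla u)$. The continuity equation becomes

$$\int\dot u_t\,\zeta\,d\pi+\int j(\nabla W(u_t))\cdot\nabla\zeta\,d\pi=0\qquad\text{for all }\zeta\in\mathcal X. \tag{1}$$

A *solution* is a positive $u\in W^{1,1}_{\rm loc}([0,\infty);L^1)$ such that, for almost every $t$, $\nabla W(u_t)\in L^q$ and (1) holds. For a *subsolution*, (1) holds with $\le$ when $\zeta\ge0$. We do not normalize the mass in these definitions.

**Proposition 1.** *There is a unique family of continuous maps $S_t$ on the nonnegative functions of $L^1$ such that $S_tu_0$ is a solution for every regular $u_0$. It is a continuous semigroup of $L^1$-contractions that preserve mass, order and multiplication by positive constants. Subsolutions satisfy $v_t\le S_tv_0$, with equality for solutions. If $u_0$ is regular, then $u_t=S_tu_0$ is regular, takes values in $[\inf u_0,\sup u_0]$, and $\dot u\in L^2_{\rm loc}([0,\infty);L^2)$.*

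The construction is standard [21] and is given in Appendix A. From now on, $\mu_t=(S_tu_0)\pi$.

### 2.2 Isoperimetry and Gaussian Distance

Let $A^r$ be the open $r$-neighborhood of $A$ in the $\ell_p$-norm. An *isoperimetric function* is a continuous $I>0$ on $(0,1)$, symmetric about $1/2$, such that $\liminf_{r\downarrow0}\pi(A^r\setminus A)/r\ge I(\pi(A))$ for all Borel $A$. We set $I(0)=I(1)=0$. The coarea inequality [22], extended from Lipschitz functions by approximation and Fatou's lemma, gives

$$\int_{\{k_1<f<k_2\}}\|\nabla f\|_q\,d\pi\ge\int_{k_1}^{k_2}I(\pi(f>k))\,dk,\qquad f\in\mathcal X. \tag{2}$$

Define $B_\theta(s)=\Phi(\Phi^{-1}(s)+\theta)$ and, for $\theta\ge0$,

$$\delta_\mu(\theta)=\sup_A\big[\mu(A)-B_\theta(\pi(A))\big],\qquad \mathsf G(\mu)=\inf\{\theta\ge0:\delta_\mu(\theta)=0\}.$$

The function $\delta_\mu(\theta)$ is nonnegative, nonincreasing in $\theta$, and 1-Lipschitz both in $\theta$ and in total variation. Moreover $\delta_\mu(0)={\rm TV}(\mu,\pi)$. We call $\mathsf G(\mu)$ the *Gaussian distance* to $\pi$. It is at most $\theta$ when testing $\mu$ against $\pi$ is at least as hard as testing $\mathcal N(\theta,1)$ against $\mathcal N(0,1)$. By Blackwell's theorem, $D_{\rm KL}(\mu\|\pi)\le\mathsf G(\mu)^2/2$ [16].

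**Lemma 2.** *We have $\mathsf G(\mu)^2\le8\|\log u\|_\infty$. For $r>1$, we have $\delta_\mu(\theta)\le\|u\|_{L^r}\,e^{-(1-1/r)\theta^2/8}$.*

## 3 Convergence Analysis with Isoperimetry

In this section $p>2$, that is, $q<2$. Proofs are in Appendix B.

### 3.1 A Sharp Hitting Time

**Example 1.** Let $\pi=\mathcal N(0,I_d/m)$ and $\mu_0=\mathcal N(b_0e_1,I_d/m)$ with $b_0>0$. Substitution in (1) gives $\mu_t=\mathcal N(b_te_1,I_d/m)$ with $\dot b=-(mb)^{q-1}$. Hence $\theta_t=\mathsf G(\mu_t)=\sqrt m\,b_t$ solves

$$\dot\theta_t=-m^{q/2}\theta_t^{q-1}. \tag{3}$$

It reaches zero at time $T(\theta_0)$, where

$$T(\theta):=\frac{\theta^{2-q}}{(2-q)\,m^{q/2}}.$$

This example turns out to be the worst case over a large class of targets.

**Assumption 1** (Gaussian isoperimetry). For some $m>0$, $\pi(A^r)\ge B_{\sqrt m\,r}(\pi(A))$ for all Borel $A$ and $r>0$.

Since $\|\cdot\|_p\le\|\cdot\|_2$, the Euclidean version of this assumption suffices. It therefore holds for $m$-strongly log-concave targets [23] and for $m^{-1/2}$-Lipschitz images of the standard Gaussian. For some $m>0$, it also holds for every smooth target that satisfies a log-Sobolev inequality and has $-\nabla^2\log\pi$ bounded below [23].

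**Theorem 3.** *Under Assumption 1, let $\theta_t\ge0$ solve (3). For every $\mu_0$ and all $t\ge0$,*

$$\delta_{\mu_t}(\theta_t)\le\delta_{\mu_0}(\theta_0).$$

*In particular, if $\mathsf G(\mu_0)<\infty$, then*

$$\mu_t=\pi\qquad\text{for all }t\ge\frac{\mathsf G(\mu_0)^{2-q}}{(2-q)\,m^{q/2}}.$$

By Example 1, this time is optimal for all $d$, $m$, $p$ and $\mathsf G(\mu_0)$. Lemma 2 gives the following consequence.

**Corollary 4.** *Under Assumption 1, a warm start reaches $\pi$ by time $T\big(\sqrt{8\|\log u_0\|_\infty}\big)$. For any start and any $r>1$,*

$${\rm TV}(\mu_t,\pi)\le\|u_0\|_{L^r}\exp\Big(-\frac{r-1}{8r}\big((2-q)m^{q/2}t\big)^{2/(2-q)}\Big).$$

Thus convergence is faster than exponential even when the start is not warm. Section 6 shows that the power $2/(2-q)$ is optimal.

**Remark 1.** The usual proof of finite-time convergence would need $D_{\rm KL}(\mu\|\pi)\le C(\mathbb E_\mu\|\nabla\log u\|_q^q)^\gamma$ with $\gamma>1$. No positive density $\pi$ satisfies this. Indeed, let $\tau(R)=\pi(\|x\|_p>R)$ and take $u\propto1+\min\{1,(\|x\|_p-R)_+/r\}$. For large $R$ and all $r>0$, the inequality gives $\tau(R+r)\le C'r^{-q\gamma}\tau(R)^\gamma$. Stampacchia's iteration lemma then forces $\tau$ to vanish eventually.

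### 3.2 The Modified Log-Sobolev Inequality

The exponential rate in [1, Appendix D.4] rests on the next assumption. Gaussian targets violate it for $q\ne2$, as translations show.

**Assumption 2.** For some $\Lambda>0$, $D_{\rm KL}(\nu\|\pi)\le\Lambda^{-1}\mathbb E_\nu\|\nabla\log(\nu/\pi)\|_q^q$ whenever $\nu/\pi$ is a regular probability density.

**Theorem 5.** *Under Assumption 2, let $R=\log\int u_0^2\,d\pi<\infty$. Then $\mu_t=\pi$ for all $t\ge\Lambda^{-1}(\log(1+R)+C_q)$, where $C_q$ depends only on $q$.*

For the flow itself, this removes the $\log(1/\epsilon)$ term from the mixing time altogether.

## 4 Which Targets Are Reached

We call the flow *exact* for $\pi$ if it reaches $\pi$ in finite time from every warm start.

**Theorem 6.**

*(a) If $1<p\le2$, the flow is exact for no target.*

*(b) Let $p>2$, and let $I$ be an isoperimetric function with $J=\int_0^{1/2}s^{p-1}I(s)^{-p}ds<\infty$. Then the flow is exact, and it reaches $\pi$ by time*

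$$\frac{2J^{q-1}}{2-q}\Big(\frac{\sup u_0}{\inf u_0}-1\Big)^{2-q}.$$

*(c) If $\pi(x)=\pi_1(x_1)\pi'(x_2,\dots,x_d)$ and $\int_0^\infty\big(\pi_1[y,\infty)/\pi_1(y)\big)^{p-1}dy=\infty$, the flow is not exact.*

*(d) Let $d=1$ and let $F$ be the distribution function of $\pi$. The flow is exact if and only if*

$$p>2\quad\text{and}\quad\int_{\mathbb R}\Big(\frac{\min\{F,1-F\}}{\pi}\Big)^{p-1}dx<\infty.$$

The proof is in Appendix C. The motivating example of [1] favors large $q$ for fast initial descent. Exact arrival requires the opposite regime, $q<2$.

## 5 Extensions: Superlinear Convergence of the Minimizing Movement Scheme

Let $c(x,y)=\|x-y\|_p^p/(ph^{p-1})$, and let $W_c$ be the associated optimal transport cost. The MMS of [1] is

$$\rho_{k+1}=\arg\min_\rho\ D_{\rm KL}(\rho\|\pi)+W_c(\rho,\rho_k). \tag{4}$$

If $\rho_0$ has a finite $p$-th moment and Assumption 1 holds, each step has a unique minimizer by the direct method and strict convexity.

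**Theorem 7.** *Let $p>2$. Suppose that Assumption 1 holds, that $\rho_0$ has a finite $p$-th moment, and that $\bar h:=hm^{q/2}\le1$. Then for all $\theta\ge0$,*

$$\delta_{\rho_{k+1}}(\theta)\le\delta_{\rho_k}\Big(\theta+\frac{\bar h}{10}\theta^{q-1}\Big). \tag{5}$$

*With $N=\lceil20\,T(\theta)/h\rceil$, it follows that $\delta_{\rho_{N+k}}(2^{-(p-1)^k})\le\delta_{\rho_0}(\theta)$ for all $k\ge0$. In particular, if $\theta=\mathsf G(\rho_0)<\infty$, then*

$$D_{\rm KL}(\rho_{N+k}\|\pi)\le\tfrac12\,4^{-(p-1)^k}.$$

The proof is in Appendix D. It uses no differentiability of $\pi$ or of the iterates.

The order $p-1$ is optimal. In Example 1, among measures with a given mean, a translate of $\pi$ minimizes both terms of (4). The iterates are therefore translates, and $\theta_k=\mathsf G(\rho_k)$ satisfies $\theta_{k+1}+\bar h\theta_{k+1}^{q-1}=\theta_k$.

## 6 Examples

**Gaussian mixture.** A finite mixture of Gaussians with a common covariance is a Lipschitz image of the standard Gaussian [24], so Assumption 1 holds. In Example 1 of [1], the two mode weights start out wrong and $1/2\le u_0\le3/2$. For every $p>2$, the flow therefore corrects the weights exactly in finite time.

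**Monomial Gamma.** For $\pi\propto\exp(-\sum_i|x_i|^\alpha)$ with $\alpha>0$, in any dimension,

$$\text{the flow is exact}\iff q<\min\{2,\alpha\}.$$

Necessity follows from Theorem 6(a) and (c), because $\pi_1[y,\infty)/\pi_1(y)\sim y^{1-\alpha}/\alpha$. For sufficiency, put $\beta=\min\{2,\alpha\}>1$. There is an isoperimetric function equal to $c_\alpha s\log^{1-1/\beta}(1/s)$ for $s\le1/2$, with $c_\alpha$ independent of $d$. For $\alpha<2$ this is proved in [25], and for $\alpha\ge2$ each factor is a Lipschitz image of a Gaussian. Then $J<\infty$ exactly when $q<\beta$. The heavy-tailed target tested in [1] has $\alpha=0.9$, so no exponent makes the flow exact for it.

**A Gaussian with the wrong variance.** Let $p>2$, $\pi=\mathcal N(0,I_d)$ and $\mu_0=\mathcal N(0,\sigma^2I_d)$ with $\sigma\ne1$. Then the flow never reaches $\pi$, and

$$\log\frac1{{\rm TV}(\mu_t,\pi)}\asymp t^{2/(2-q)}\qquad(t\to\infty). \tag{6}$$

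The proof is in Appendix E. In particular, a small initial KL divergence does not imply a finite hitting time.

## 7 Conclusion

For $p>2$, the GWG flow can sample exactly in finite time, and its implicit discretization can converge superlinearly. Both effects are governed by the Gaussian distance and require only isoperimetry. On the line, a single tail integral decides whether the flow is exact.

## References

[1] Z. Cheng, S. Zhang, L. Yu, C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. *NeurIPS*, 2023.

[2] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.

[3] M. Agueh. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations* 10, 2005.

[4] M. Agueh. Asymptotic behavior for doubly degenerate parabolic equations. *C. R. Math.* 337, 2003.

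[5] D. Cordero-Erausquin, W. Gangbo, C. Houdré. Inequalities for generalized entropy and optimal transportation. *Contemp. Math.* 353, 2004.

[6] T. Caillet, F. Santambrogio. Fisher information and continuity estimates for nonlinear but 1-homogeneous diffusive PDEs (via the JKO scheme). arXiv:2407.03758.

[7] T. Caillet, F. Coudreuse. Generalized logarithmic Sobolev inequality by the JKO scheme. arXiv:2601.16620.

[8] Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706.

[9] E. DiBenedetto. *Degenerate Parabolic Equations*. Springer, 1993.

[10] O. Romero, M. Benosman. Finite-time convergence in continuous-time optimization. *ICML*, 2020.

[11] B. Kort, D. Bertsekas. Combined primal-dual and penalty methods for convex programming. *SIAM J. Control Optim.* 14, 1976.

[12] D. Hauer, J. Mazón. Kurdyka–Łojasiewicz–Simon inequality for gradient flows in metric spaces. arXiv:1707.03129.

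[13] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3, 1976.

[14] C. Bandle. On symmetrizations in parabolic equations. *J. Analyse Math.* 30, 1976.

[15] M. F. Betta, F. Brock, A. Mercaldo, M. R. Posteraro. A comparison result related to Gauss measure. *C. R. Math.* 334, 2002.

[16] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.

[17] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.

[18] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[19] M. Del Pino, J. Dolbeault, I. Gentil. Nonlinear diffusions, hypercontractivity and the optimal $L^p$-Euclidean logarithmic Sobolev inequality. *J. Math. Anal. Appl.* 293, 2004.

[20] V. Maz'ya. On weak solutions of the Dirichlet and Neumann problems. *Trans. Moscow Math. Soc.* 20, 1969.

[21] H. W. Alt, S. Luckhaus. Quasilinear elliptic-parabolic differential equations. *Math. Z.* 183, 1983.

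[22] S. Bobkov, C. Houdré. Some connections between isoperimetric and Sobolev-type inequalities. *Mem. Amer. Math. Soc.* 129, 1997.

[23] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[24] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

[25] F. Barthe, P. Cattiaux, C. Roberto. Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry. *Rev. Mat. Iberoam.* 22, 2006.

[26] H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.

## A Construction of the Flow

**Comparison.** Let $v$ be a subsolution and $u$ a solution. Test both with $\zeta=\min\{1,(W(v)-W(u))_+/\epsilon\}$ and subtract. Since $j$ is monotone, $\int(\dot v-\dot u)\zeta\,d\pi\le0$. Letting $\epsilon\to0$ shows that $\int(v_t-u_t)_+d\pi$ is nonincreasing. This gives uniqueness, order preservation and $L^1$-contraction for solutions.

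**Existence.** Let $u_0$ be regular and $w_0=W(u_0)$. The functional $\mathcal E(w)=\frac1q\int\|\nabla w\|_q^q\,d\pi$ is convex and lower semicontinuous on $L^2$. Extend $W^{-1}$ from $[\inf w_0,\sup w_0]$ to an increasing bi-Lipschitz function $\Psi'$ on $\mathbb R$. Starting from $u^0=u_0$, define

$$w^{k+1}=\arg\min_{z\in L^2}\ \tau\mathcal E(z)+\int(\Psi(z)-u^kz)\,d\pi,\qquad u^{k+1}=\Psi'(w^{k+1}).$$

Truncation shows that $w^k$ takes values in $[\inf w_0,\sup w_0]$. Optimality gives $(u^k-u^{k+1})/\tau\in\partial\mathcal E(w^{k+1})$, and hence

$$\mathcal E(w^{k+1})+\frac1\tau\int(u^{k+1}-u^k)(w^{k+1}-w^k)\,d\pi\le\mathcal E(w^k).$$

The piecewise linear interpolants are thus bounded in $H^1_{\rm loc}([0,\infty);L^2)$. Their values are uniformly bounded and have gradients bounded in $L^q$. Such a set is precompact in $L^2$, by Rellich's theorem on balls and the tightness of $\pi$.

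By Arzelà–Ascoli, a subsequence converges in $L^2$, locally uniformly in time, as $\tau\to0$. The time derivatives converge weakly. The subgradient inequality passes to this weak–strong limit, so $-\dot u_t\in\partial\mathcal E(W(u_t))$ for almost every $t$. This implies (1). Lower semicontinuity gives $\mathcal E(W(u_t))\le\mathcal E(w_0)$ for all $t$.

**Extension.** Positive multiples of solutions are solutions, and $\zeta=1$ gives conservation of mass. Regular functions are dense among the nonnegative functions of $L^1$, so the solution maps extend uniquely. Comparing $v$ with solutions started from regular approximations of $v_0$ proves the remaining claims of Proposition 1. ∎

## B Proof in Section 3

### B.1 Main Lemmas

A *profile* is a continuous function $B$ on $[0,1]$, with $B(0)=0$ and $B(1)=1$, that is $C^2$ on $(0,1)$ with $B''<0$. Put

$$e(\mu,B)=\sup_A\big[\mu(A)-B(\pi(A))\big]\ge0.$$

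**Lemma B.1.** *If $e(\mu,B)>0$, the supremum is attained at a set $A$ with $s=\pi(A)\in(0,1)$. Let $\lambda=B'(s)$. Then $u>\lambda$ on $A$ and $u<\lambda$ off $A$. Moreover, $\sigma(\epsilon):=\pi(\lambda-\epsilon<u<\lambda)$ satisfies*

$$\liminf_{\epsilon\downarrow0}\frac{\sigma(\epsilon)}\epsilon\le\frac1{|B''(s)|}.$$

*Proof.* Since $\pi$ has no atoms, $\max_{\pi(A)=s}\mu(A)$ is attained by a set on which $u$ is largest. This maximum is continuous in $s$, which proves the first claim.

Let $E\subset A^c$ have measure $\pi(E)=y>0$. Comparing $A$ with $A\cup E$ gives

$$\int_E(\lambda-u)\,d\pi\ge\lambda y-B(s+y)+B(s). \tag{7}$$

The right side is positive, so $u<\lambda$ off $A$. Removing subsets of $A$ shows in the same way that $u>\lambda$ on $A$.

Suppose that $\sigma(\epsilon)\ge\epsilon/\kappa$ for all small $\epsilon$, with $\kappa<|B''(s)|$. Choose $E\subset A^c$ of small measure $y$ on which $u$ is largest. Then

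$$\int_E(\lambda-u)\,d\pi=\int_0^\infty(y-\sigma(\epsilon))_+\,d\epsilon\le\kappa y^2/2.$$

The right side of (7) is $(|B''(s)|+o(1))y^2/2$, a contradiction. ∎

**Lemma B.2.** *Let $u_0$ be a regular probability density and $I$ an isoperimetric function. Let $(H_t)_{0\le t<T}$ be profiles such that $\partial_tH_t$ exists and is bounded. Suppose that*

$$-\partial_tH_t(s)\le H_t'(s)^{2-q}\,I(s)^q\,|H_t''(s)|^{q-1}\qquad\text{whenever }H_t'(s)\ge\inf u_0. \tag{8}$$

*Then $e(t)=e(\mu_t,H_t)$ is nonincreasing.*

*Proof.* The function $e$ is absolutely continuous, and $e'=0$ almost everywhere on $\{e=0\}$. Fix a time at which $e(t)>0$, both $e$ and $u$ are differentiable, and (1) holds. Take $A$, $s$, $\lambda$ and $\sigma$ from Lemma B.1, and note that $\lambda\ge\inf u_0$. The function $t'\mapsto\mu_{t'}(A)-H_{t'}(s)$ touches $e$ from below at $t$. Hence

$$e'(t)=\int_A\dot u_t\,d\pi-\partial_tH_t(s).$$

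Let $E_\epsilon=\{\lambda-\epsilon<u_t<\lambda\}$. By (2),

$$\int_{E_\epsilon}\|\nabla u_t\|_q\,d\pi\ge(I(s)+o(1))\epsilon,$$

so in particular $\sigma(\epsilon)>0$. Test (1) with $\zeta_\epsilon=\min\{1,(u_t-\lambda+\epsilon)_+/\epsilon\}$, which converges to $\mathbf 1_A$. Hölder's inequality gives

$$-\int\dot u_t\zeta_\epsilon\,d\pi=\frac1\epsilon\int_{E_\epsilon}u_t^{2-q}\|\nabla u_t\|_q^q\,d\pi\ge(1+o(1))\,\lambda^{2-q}I(s)^q\Big(\frac\epsilon{\sigma(\epsilon)}\Big)^{q-1}.$$

Lemma B.1 now yields

$$-\int_A\dot u_t\,d\pi\ge\lambda^{2-q}I(s)^q|H_t''(s)|^{q-1}. \tag{9}$$

Together with (8), this gives $e'(t)\le0$. ∎

### B.2 Proof of Main Results

**Proof of Theorem 3.** By $L^1$-continuity, we may assume that $u_0$ is regular. Write $a=\Phi^{-1}(s)$. Assumption 1 gives the isoperimetric function $I(s)=\sqrt m\,\varphi(a)$. For $\theta>0$,

$$B_\theta'(s)=\frac{\varphi(a+\theta)}{\varphi(a)},\qquad B_\theta''(s)=-\frac{\theta B_\theta'(s)}{\varphi(a)},\qquad\partial_\theta B_\theta(s)=\varphi(a+\theta).$$

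For $H_t=B_{\theta_t}$, both sides of (8) therefore equal $m^{q/2}\theta_t^{q-1}\varphi(a+\theta_t)$. Lemma B.2 proves the inequality for $t<T(\theta_0)$, and continuity extends it to $t=T(\theta_0)$. After that time $\theta_t=0$, and $\delta_{\mu_t}(0)={\rm TV}(\mu_t,\pi)$ is nonincreasing by contraction. Taking $\theta_0=\mathsf G(\mu_0)$ gives the hitting time. ∎

**Proof of Theorem 5.** By approximation in $L^2$, we may assume that $u_0$ is regular. Put $L(t,r)=r^{-1}\log\int u_t^r\,d\pi$, extended continuously to $r=0$, and let $\nu\propto u_t^r\pi$. By (1) and Assumption 2,

$$\partial_tL=-(r-1)\,\mathbb E_\nu\|\nabla\log u_t\|_q^q,\qquad \partial_rL=\frac{D_{\rm KL}(\nu\|\pi)}{r^2}\le\frac{|r|^{q-2}}\Lambda\,\mathbb E_\nu\|\nabla\log u_t\|_q^q.$$

Let $r$ follow $\dot r=\Lambda(r-1)|r|^{2-q}$, without stopping at $0$. Then $L(t,r(t))$ is nonincreasing if $r>1$ and nondecreasing if $r<1$. Since $0<2-q<1$, the exponent reaches $\pm\infty$ in finite time. The escape times from $r_+>1$ and $r_-<1$ are

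$$\frac1\Lambda\int_{r_+}^\infty\frac{dr}{(r-1)r^{2-q}}\qquad\text{and}\qquad\frac1\Lambda\int_{-\infty}^{r_-}\frac{dr}{(1-r)|r|^{2-q}}.$$

After both times have passed,

$$D_t:=\log\frac{\sup u_t}{\inf u_t}\le L(0,r_+)-L(0,r_-). \tag{10}$$

The function $K(r)=rL(0,r)$ is convex, with $K(0)=K(1)=0$ and $K(2)=R$. For $\epsilon=1/(3+3R)$, convexity gives $K(1+\epsilon)\le\epsilon R$ and $K(1-\epsilon)\ge-\epsilon R$. Taking $r_\pm=1\pm\epsilon$ in (10), we get $D_t\le1$ by time $\Lambda^{-1}(\log(1+R)+C_q')$.

Now restart the flow from a state with $D_0\le D\le1$. The second derivative $K''$ is a variance of $\log u_0$, so $K''\le D^2/4$. Hence $K(r)\le D^2r(r-1)/8$ for $r\notin[0,1]$. Taking $r_\pm=\pm2/D$ in (10) gives $D_t\le D/2$ by time

$$\frac{2\,(D/2)^{2-q}}{(2-q)\Lambda}.$$

These times are summable over $D=1,\frac12,\frac14,\dots$. Thus $u_t$ is constant after a further time $C_q''/\Lambda$. ∎

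## C Proof of Theorem 6

**(a)** Here $q\ge2$. Let $Q(u)=\int_1^u(W(v)-W(1))\,dv$. On some neighborhood of $1$,

$$\frac{(W(u)-W(1))^2}{W'(u)}\le q\,Q(u).$$

This is an identity for $q=2$. For $q>2$, it holds because the ratio of the left side to $Q(u)$ tends to $2$.

Take a nonconstant regular probability density $u_0$ with values in a compact subinterval of this neighborhood. Put $N=\int Q(u_t)\,d\pi$ and $E=\mathcal E(W(u_t))$. Equation (1) and the chain rule for convex functionals [26, Lemme 3.3] give

$$\dot N=\int\dot u\,(W(u)-W(1))\,d\pi=-qE,\qquad\dot E=-\int W'(u)\,\dot u^2\,d\pi.$$

By Cauchy–Schwarz, $(qE)^2\le-q\dot EN$. Therefore $E/N$ is nonincreasing while $N>0$. It follows that $N_t\ge N_0e^{-qE_0t/N_0}>0$ for all $t$.

**(b)** By approximation, we may assume that $u_0$ is regular. Write $u_-=\inf u_0$, $u_+=\sup u_0$ and $\bar s=\min\{s,1-s\}$. Let $b$ solve

$$-b''=\bar s^{\,p-1}I^{-p}+2J,\qquad b(0)=b(1)=0.$$

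By symmetry $b'(0)=2J$, so $Js(1-s)\le b(s)\le2J\bar s$. Also $I^q|b''|^{q-1}\ge\bar s$. Define

$$H_t(s)=s+\epsilon_tb(s),\qquad\dot\epsilon=-\frac{u_-^{2-q}\epsilon^{q-1}}{2J},\qquad\epsilon_0=\frac{u_+-u_-}J.$$

Whenever $H_t'\ge u_-$, we have

$$-\partial_tH_t\le u_-^{2-q}\epsilon_t^{q-1}\bar s\le(H_t')^{2-q}I^q|H_t''|^{q-1},$$

which is (8). If $\pi(A)=s$, then $\mu_0(A)-s\le(u_+-u_-)s(1-s)$, so $e(\mu_0,H_0)=0$. By Lemma B.2, $\mu_t=\pi$ once $\epsilon_t$ vanishes. This happens at the stated time.

**(c)** By homogeneity we need not normalize. Take $u_0$ with $W(u_0)=2+\mathbf 1_{\{x_1>0\}}$. For $n\ge1$, define

$$z_n(x)=\int_0^{\min\{(x_1)_+,\,n\}}\Big(\frac{\pi_1[y,n]}{\pi_1(y)}\Big)^{p-1}dy,\qquad Z_n=\max z_n.$$

The hypothesis gives $Z_n\to\infty$. For $0\le\zeta\in\mathcal X$, integration by parts in $x_1$ leaves a nonpositive boundary term at $x_1=0$. Thus

$$\int j(\nabla z_n)\cdot\nabla\zeta\,d\pi=\iint_0^n\pi_1[y,n]\,\partial_1\zeta\,dy\,d\pi'\le\int\zeta\,d\pi.$$

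Let $C=1/\min_{[1,3]}(W^{-1})'$, and define $v$ by

$$W(v_t)=2+z_n/Z_n-CZ_n^{1-q}t,\qquad0\le t\le Z_n^{q-1}/C.$$

Then $\dot v\le-Z_n^{1-q}$, so $v$ is a subsolution on this interval. Also $v_0\le u_0$. Comparison gives $\sup W(u_t)\ge3-CZ_n^{1-q}t$. Letting $n\to\infty$, we find $\sup u_t=\sup u_0>\int u_0\,d\pi$ for every $t$. So $u_t$ is never constant.

**(d)** Necessity follows from (a), and from (c) applied to each tail. For sufficiency, put

$$I(s)=\min\{\pi(F^{-1}(s)),\,\pi(F^{-1}(1-s))\}.$$

The corresponding $J$ is at most the integral in (d). This $I$ need not be an isoperimetric function, so we repeat Lemma B.2 with the supremum restricted to half-lines.

For almost every $t$, equation (1) gives

$$\pi(x)\,u^{2-q}(x)\,j(u'(x))=\int_{-\infty}^x\dot u\,d\pi,$$

so $u_t\in C^1$. At a positive maximum of $x\mapsto\mu_t(-\infty,x]-H_t(F(x))$, with $s=F(x)$, we have $u(x)=H_t'(s)$ and $u'(x)\le\pi(x)H_t''(s)$. These relations give (9) for $A=(-\infty,x]$. Right half-lines are handled by reflection. The proof of (b) now shows that, at a finite time, $\mu_t(A)\le\pi(A)$ for all half-lines $A$. Hence $\mu_t=\pi$. ∎

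## D Proof of Theorem 7

### D.1 Main Lemmas

Consider one step of (4) and write $u=\rho_1/\pi$. The first lemma replaces the flux computation (9).

**Lemma D.1.** *Let $\lambda,R>0$ and $\eta=R^p/(ph^{p-1})$. Let $S$ be the support of the restriction of $\pi$ to $\{u\le\lambda\}$. Then*

$$\rho_1(u\le\lambda e^\eta)\ge\rho_0(S^R).$$

*Proof.* Let $\gamma$ be an optimal coupling of $(\rho_1,\rho_0)$. We claim that for $(\gamma\otimes\pi)$-almost every $(x,y,z)$,

$$\log u(x)+c(x,y)\le\log u(z)+c(z,y). \tag{11}$$

Otherwise, (11) fails on a bounded set $E$ of positive measure on which $\log u(x)$ is bounded. On this set $u(z)$ is bounded above as well. Move the mass $\epsilon\mathbf 1_E\,d\gamma\,d\pi$ from $(x,y)$ to $(z,y)$. The result is a coupling with second marginal $\rho_0$, and the density of its first marginal changes by $\epsilon$ times a bounded function.

By convexity and monotone convergence, the entropy plus the cost of this coupling has right derivative

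$$\int_E\big[\log u(z)+c(z,y)-\log u(x)-c(x,y)\big]\,d\gamma\,d\pi\in[-\infty,0)$$

at $\epsilon=0$. This contradicts minimality and proves (11).

If $y\in S^R$, the points $z$ with $u(z)\le\lambda$ and $\|z-y\|_p<R$ have positive measure. So (11) gives $u(x)\le\lambda e^\eta$ for $\gamma$-almost every $(x,y)$ with $y\in S^R$. ∎

**Lemma D.2.** *Let $a\in\mathbb R$, $\theta>0$ and $0<x\le\max\{1,\theta/5\}$. Put $s_0=\Phi(a)$ and $s_\pm=\Phi(a\pm x)$. Let $\lambda_\pm$ be the slope of the chord of $B_{-\theta}$ between $s_0$ and $s_\pm$. Then $\lambda_+/\lambda_-\ge e^{2\theta x/5}$.*

*Proof.* Let $M(b)$ be the mean of the density proportional to $e^{bz-z^2/2}$ on $[0,x]$, and set

$$\ell(b)=\log\frac{\Phi(b+x)-\Phi(b)}{\Phi(b)-\Phi(b-x)}=\log\frac{\int_0^xe^{-bz-z^2/2}dz}{\int_0^xe^{bz-z^2/2}dz}.$$

Then

$$\log\frac{\lambda_+}{\lambda_-}=\ell(a-\theta)-\ell(a)=\int_{a-\theta}^a\big(M(b)+M(-b)\big)\,db.$$

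Suppose first that $x\le1$. The means of the densities proportional to $e^{bz}$ and $e^{-bz}$ on $[0,x]$ add up to $x$. Since $e^{-1/2}\le e^{-z^2/2}\le1$, the integrand is at least $e^{-1/2}x>2x/5$.

Suppose next that $x\le\theta/5$. For $|b|\ge x/2$, reflection about $x/2$ gives $M(|b|)\ge x/2$. The integral is therefore at least $(\theta-x)x/2\ge2\theta x/5$. ∎

### D.2 Proof of Main Results

**One step.** By continuity it suffices to treat $\theta>0$. We may assume that $\delta_1:=\delta_{\rho_1}(\theta)>0$. Put $G=B_{-\theta}$, which is strictly convex and satisfies $G(s)=1-B_\theta(1-s)$. Passing to complements in Lemma B.1 gives

$$\rho_1(A)\ge G(\pi(A))-\delta_1\qquad\text{for all }A. \tag{12}$$

Equality holds for a set $A_0$ with $\pi(A_0)=s_0=\Phi(a)\in(0,1)$. Moreover $u<G'(s_0)$ on $A_0$ and $u>G'(s_0)$ off $A_0$. Choose

$$r=\bar h(\theta/5)^{q-1},\qquad x=\frac r{2p},\qquad R=\frac r{\sqrt m}.$$

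Since $\bar h\le1$ and $q<2$, we have $x\le\max\{1,\theta/5\}$. Also

$$\eta=\frac{R^p}{ph^{p-1}}=\frac{r^p}{p\bar h^{p-1}}=\frac{2\theta x}5.$$

Take $s_\pm$ and $\lambda_\pm$ from Lemma D.2, so that $\lambda_-e^\eta\le\lambda_+$. The sets $A_\pm=\{u\le\lambda_\pm\}$ satisfy $A_-\subset A_0\subset A_+$. By (12) and the equality at $A_0$,

$$G(s_0)-G(\pi(A_-))\ge\rho_1(A_0\setminus A_-)\ge\lambda_-(s_0-\pi(A_-)),$$

$$G(\pi(A_+))-G(s_0)\le\rho_1(A_+\setminus A_0)\le\lambda_+(\pi(A_+)-s_0).$$

Strict convexity of $G$ gives $\pi(A_-)\ge s_-$ and $\pi(A_+)\le s_+$. The second display then yields

$$\rho_1(A_+)\le\rho_1(A_0)+\lambda_+(s_+-s_0)=\Phi(a+x-\theta)-\delta_1. \tag{13}$$

Now apply Lemma D.1 with $\lambda=\lambda_-$. We have $\pi(S)\ge s_-$, so Assumption 1 gives $\pi(S^R)\ge\Phi(a-x+r)$. For every $\theta'\ge0$, it follows that

$$\rho_1(A_+)\ge\rho_0(S^R)\ge\Phi(a-x+r-\theta')-\delta_{\rho_0}(\theta'). \tag{14}$$

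Take $\theta'=\theta+r-2x=\theta+r/q$. The Gaussian terms in (13) and (14) coincide, so $\delta_1\le\delta_{\rho_0}(\theta')$. Finally, $r/q\ge\bar h\theta^{q-1}/10$, which proves (5).

**Iteration.** Let $\kappa=\bar h/10$. Define $\theta_0=\theta$ and $\theta_{k+1}+\kappa\theta_{k+1}^{q-1}=\theta_k$. By (5), $\delta_{\rho_k}(\theta_k)\le\delta_{\rho_0}(\theta)$. The rescaled sequence $z_k=\kappa^{-1/(2-q)}\theta_k\ge\theta_k$ satisfies $z_{k+1}+z_{k+1}^{q-1}=z_k$.

If $z_{k+1}\ge1/2$, then $y=z_{k+1}^{2-q}\ge1/2$, and

$$z_k^{2-q}=y(1+1/y)^{2-q}\ge y+(2-q)\,y\log(1+1/y)\ge y+\frac{2-q}2.$$

Since $2z_0^{2-q}/(2-q)=20\,T(\theta)/h$, we get $z_N\le1/2$. The inequality $z_{k+1}\le z_k^{p-1}$ then gives $\theta_{N+k}\le2^{-(p-1)^k}$. The KL bound follows from $D_{\rm KL}\le\mathsf G^2/2$. ∎

## E Technical Lemmas and Details of Examples

**Proof of Lemma 2.** Let $a=\Phi^{-1}(\pi(A))$. Since $\Phi$ is log-concave, for $a\le-\theta/2$ we have

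$$\frac{\Phi(a+\theta)}{\Phi(a)}\ge\frac{\Phi(\theta/2)}{\Phi(-\theta/2)}\ge e^{\theta^2/8}.$$

Take $\theta^2=8\|\log u\|_\infty$. For $a\le-\theta/2$, this gives $\mu(A)\le e^{\theta^2/8}\Phi(a)\le\Phi(a+\theta)$. For $a\ge-\theta/2$, the same estimate at $-a-\theta$ gives $\mu(A^c)\ge\Phi(-a-\theta)$. This proves the first claim.

For the second claim, if $a\ge-\theta/2$ then $\mu(A)-\Phi(a+\theta)\le\Phi(-\theta/2)$. Otherwise, Hölder's inequality gives $\mu(A)\le\|u\|_{L^r}\Phi(-\theta/2)^{1-1/r}$. We conclude using $\Phi(-\theta/2)\le e^{-\theta^2/8}$ and $\|u\|_{L^r}\ge1$. ∎

**Proof of (6).** The ratio $u_0$ lies in some $L^r$ with $r>1$, so Corollary 4 gives the upper bound on ${\rm TV}$.

For the lower bound, put $v^\theta=e^{\theta x_1-\theta^2/2}$ and $\kappa=\sigma^{-d}e^{\theta^2/(2-2\sigma^2)}$. Completing the square shows that $u_0\ge\kappa v^\theta$ if $\sigma>1$, and $u_0\le\kappa v^\theta$ if $\sigma<1$. Given a large $t$, choose $\theta$ with $T(\theta)-T(\theta/2)=t$. Then $\theta\asymp t^{1/(2-q)}$.

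By Example 1 and Proposition 1, the same inequalities hold between $u_t$ and $\kappa v^{\theta/2}$. Since $|\log\kappa|=O(\theta^2)$, there is a constant $C$ such that:

- if $\sigma>1$, then $u_t\ge2$ on $\{x_1\ge C\theta\}$;
- if $\sigma<1$, then $u_t\le1/2$ on $\{x_1\le-C\theta\}$.

In both cases ${\rm TV}(\mu_t,\pi)\ge\frac12\Phi(-C\theta)\ge e^{-C'\theta^2}$. ∎

## F Limitations and Future Work

**Implementation.** Our results concern the population flow and the exact MMS. They do not cover forward Euler steps, estimated vector fields or finitely many particles. They also give no bound on the cost of solving (4).

**Constants.** For multimodal targets, $m$ can be exponentially small in the separation of the modes. Theorem 3 does not remove this metastability. We do not know whether the factor $1/10$ in (5) can be replaced by the Gaussian value $1$.

**Higher dimensions.** For $d\ge2$, Theorem 6 gives a sufficient condition and an obstruction for product targets. These match for the Monomial Gamma family, but we have no complete characterization of general targets.
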